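# Two-Sided Breadth-First Labeling in Network Relaxation Methods Need Not Terminate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation method of Bertsekas, Hosein and Tseng finds flow augmenting paths by labeling from a single node, the root. With breadth-first labeling and roots of positive deficit, it makes finitely many augmentations between price changes. They left open whether this remains true when roots of both signs are allowed. We show that it does not, even with two sources, two sinks and unique shortest paths. We then show that a prescribed sequence of root signs guarantees finiteness exactly when it contains arbitrarily long blocks of equal signs. For every other sequence, with the lowest-numbered node of the prescribed sign as root, finiteness is undecidable. This holds even when all data are integers except for one capacity equal to (√5 − 1)/2. Taking all nodes in cyclic order restores finiteness. The worst-case number of augmentations between price changes is then Θ(|N|²|A|) for |N| nodes and |A| arcs, against O(|N||A|) for roots of one sign.

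**Key words.** network flow, relaxation methods, breadth-first search, finite termination, undecidability

## 1. Introduction.

Let N and A be the node and arc sets of a directed graph. Arc j carries a flow $x_j$ at a convex cost $f_j(x_j)$. The *deficit* $d_i$ of node i is its outflow minus its inflow, and x is a *circulation* if all deficits vanish. The problem is to find a circulation of least total cost.

The relaxation method of Bertsekas, Hosein and Tseng [1, §3] maintains node prices and a flow vector that satisfy ε-complementary slackness. For fixed prices this condition takes the form

$$l_j\le x_j\le c_j\qquad \forall j\in A, \tag{1}$$

where $l_j,c_j$ are the ε-bounds of [1]. An iteration labels nodes from one node of positive deficit, which we call the *root*. It ends with either a price change or a flow augmentation. Finite termination therefore requires that only finitely many augmentations occur between two price changes. Proposition 3.4 of [1] proves this for breadth-first labeling, with real data and an arbitrary choice of roots.

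Experience with the linear cost method of Bertsekas and Tseng [2] favors using roots of negative deficit as well. For this two-sided version, [1] notes that a more elaborate labeling scheme, arc discrimination (see [3]), is still finite. The corresponding question for breadth-first search is left open in the discussion following Proposition 3.4. We are not aware of a later answer.

This paper answers the question and determines how far that proposition extends.

- Two-sided breadth-first labeling can augment forever on a feasible problem, with deficits bounded away from zero (Proposition 3.2). This happens when the root alternates between two fixed nodes. It also happens when the root is the lowest-numbered node of largest absolute deficit. The example has four nodes of nonzero deficit, the least possible number.
- Suppose the signs of the roots are prescribed in advance. Finiteness is guaranteed if and only if the sequence has arbitrarily long blocks of equal signs. For every other sequence, finiteness under the lowest-numbered choice of root is undecidable (Proposition 4.2).
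- Finiteness does hold if no node of nonzero deficit is neglected forever (Corollary 2.1). For the cyclic order the worst case is Θ(|N|²|A|) augmentations, a factor of order |N| above the one-sided bound (Proposition 5.1).

All these results concern augmentations at fixed prices. We make no claim about the number of price changes.

Nontermination with arbitrary augmenting paths goes back to Ford and Fulkerson [4], and the smallest examples are due to Zwick [5]. Queyranne [6] showed that paths of maximum capacity can fail as well. Dean, Goemans and Immorlica [7] studied termination of depth-first search with real data. Backman and Huynh [8] obtained transfinite runs by imitating the Euclidean algorithm. Our shrinking flow amounts rest on the same kind of arithmetic as [4], [5], [8].

The difficulty here is that every path must be a shortest one, which is the classical remedy for nontermination. For the maximum flow problem it gives O(|N||A|) augmentations (Dinits [9], Edmonds and Karp [10]), and Zadeh [11] gave examples of this order. The algorithm of Goldberg et al. [12] grows breadth-first forests from nodes of both signs and is polynomial, but it coordinates its searches through distance labels. The idea of making a flow algorithm carry out a computation appears in Disser and Skutella [13], who encode NP-hard problems in finite runs of the successive shortest path method.

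Section 2 gives sufficient conditions for finiteness. Section 3 contains the basic construction and the counterexample. Section 4 treats prescribed signs, and §5 the cyclic order.

## 2. The two-sided iteration and conditions for finiteness.

As in [1], a node is a *source* if its deficit is negative and a *sink* if its deficit is positive. Both are called *terminals*. An arc j from i to k has residual capacity $c_j-x_j$ from i to k, and $x_j-l_j$ from k to i. The directions with positive residual capacity form the *residual graph*. The length of a path is its number of arcs.

*Two-sided iteration.*

*Step 1.* Choose a terminal as root. If there is none, stop.

*Step 2.* Label breadth-first from the root until a terminal of the opposite sign is labeled. Follow residual arcs forward if the root is a source, and backward if it is a sink.

*Step 3.* Augment along the resulting source-to-sink path. The amount is the minimum of its residual capacities and the absolute deficits of its two ends.

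The path is thus a shortest one between the root and the set of opposite terminals. Each augmentation saturates an arc or *exhausts* a terminal, that is, reduces its deficit to zero. It creates no new terminal.

In the full method, Step 2 is abandoned in favor of a price change when

$$\sum_{j\text{ leaves }S}l_j-\sum_{j\text{ enters }S}c_j>0. \tag{2}$$

Here S is the set of scanned nodes if the root is a sink, and its complement if the root is a source. A search that never meets (2) reaches an opposite terminal [1, §3].

We call an instance *feasible* if some circulation satisfies (1). In that case the left side of (2) is at most the net flow of this circulation out of S, which is zero. Hence on a feasible instance every iteration is an augmentation.

We specify our examples by finite bounds and an initial flow. They become instances of [1], for any ε ≥ 0, by taking zero prices and letting $f_j$ be 0 on $[l_j,c_j]$ and +∞ elsewhere. For ε > 0, the strictly convex cost $\eta x_j^2$ on $[l_j,c_j]$ gives the same ε-bounds when η > 0 is small.

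A *run* is a sequence of consecutive augmentations with no price change. A *block* is a maximal stretch of a run, or of a sign sequence, in which the sign of the root is constant. A *round* is a finite nonempty stretch of a run with one of two properties: every node that is a source at its end has been a root during it, or the same holds for the sinks. We assume A is nonempty and put

$$Q=|N|(|A|+1).$$

Part (a) below is the distance argument of [9], [10]. Part (b) uses the portion of that argument that survives a change of sign.

**PROPOSITION 2.1.** *(a) A run whose roots all have the same sign has fewer than Q augmentations.*

*(b) Any run contains fewer than Q disjoint rounds.*

*Proof.* Let h(i) be the residual distance from i to the set of sinks. Along a residual arc, h falls by at most one. If the root is a source, h falls by exactly one along each arc of the augmenting path. Therefore h, as measured before the augmentation, rises by one along every residual arc that the augmentation creates.

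(a) By symmetry, suppose that all roots are sources. The observation above, and the fact that sinks can only disappear, show that h never decreases.

Consider an arc with ends i and k. Whenever it lies on the augmenting path, h(i) + h(k) is an odd number between 1 and 2|N| − 3. After it is saturated from i to k, its next use is from k to i, and by then h(k) has increased. So the arc is saturated at most |N| − 1 times. At most |N| augmentations exhaust a terminal. The total is at most (|N| − 1)|A| + |N| < Q.

(b) Let Δ be the least length of a residual path from any source to any sink. Let 𝒫 be the set of such paths of length Δ, and let F be the set of residual arcs on them. Since h falls along each arc of F, we have |F| ≤ |A|.

After an augmentation rooted at a source, every source-to-sink path that uses a newly created arc has length at least Δ + 2. Indeed, the old h is at least Δ at its start and zero at its end, and it rises along that arc. The same conclusion holds for a sink root, using distances from the set of sources. Thus Δ never decreases, and while Δ is constant the sets 𝒫 and F can only shrink.

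Call an augmentation *productive* if it exhausts a terminal, increases Δ, or removes an arc from F. For each of the at most |N| − 1 finite values of Δ, at most |A| augmentations are of the last two kinds. So fewer than Q augmentations are productive.

Suppose some round has no productive augmentation. Take a path that belongs to 𝒫 at the end of the round. It belongs to 𝒫 throughout the round, and one of its ends is a root during the round. The search from that root finds a path of length Δ. The resulting augmentation exhausts a terminal or saturates an arc of F, a contradiction. QED

In the *cyclic order*, all nodes are visited repeatedly in a fixed order. Each one serves as root once per visit if its deficit is nonzero.

**COROLLARY 2.1.** *(a) In an infinite run, every block has length less than Q. Moreover, some source and some sink are never exhausted and are roots only finitely often. In particular, at least two sources and two sinks are never exhausted.*

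*(b) A run in cyclic order that starts with k terminals has at most kQ augmentations.*

*Proof.* (a) The first claim is Proposition 2.1(a). Suppose that every source that is never exhausted is a root infinitely often. Then the part of the run after the last exhaustion splits into infinitely many rounds, contrary to Proposition 2.1(b). The same applies to sinks. Finally, since the blocks are bounded, some other source and some other sink are roots infinitely often.

(b) Each complete sweep that contains an augmentation is a round, and any sweep has at most k augmentations. QED

## 3. Construction of infinite runs.

We first describe a simple device that moves real quantities among registers. We then show that two-sided breadth-first labeling can execute it.

A *rule system* has finitely many *registers*. Each register e has a value $y_e\ge0$, a *type* H or V, and a *position* (column, row) in $\{0,\dots,D\}^2$. Different registers may have the same position.

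The system also has an ordered list of *H-rules* and an ordered list of *V-rules*. An H-rule is a sequence of registers in one row, with strictly increasing columns. A V-rule is a sequence of registers in one column, with strictly increasing rows. A rule *drains* those of its registers that have its own type, and *fills* the others. A register of a rule is *private* if it occurs in no other rule of the same type. We require the following.

*Assumption A.* Every rule drains at least one register and contains a private register.

*Assumption B.* A register that occurs in several rules of one type is first in all of them or last in all of them.

A rule is *enabled* if all the registers it drains are positive. The least of their values is its *amount*. To *fire* the rule is to subtract this amount from every drained register and add it to every filled register. An *H-step* fires the first enabled H-rule, and a *V-step* fires the first enabled V-rule. A sequence of signs calls for an H-step at each minus sign and a V-step at each plus sign.

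**The network.** Fix M > 0. We construct an instance G(M) with sources s, s′ and sinks t, t′. An H-step will be an augmentation from s to t′, rooted at s. A V-step will be an augmentation from s′ to t, rooted at t.

Each register e gives two nodes $e^1,e^2$ at its position. They are joined by a *register arc* with bounds $[-3M,y_e]$. This arc is directed from $e^1$ to $e^2$ for type H, and from $e^2$ to $e^1$ for type V. Four further nodes receive positions:

$$s_0:(-D-1,0),\qquad t':(2D+1,0),\qquad s':(0,-D-1),\qquad t_0:(0,2D+1).$$

A rule $(e_1,\dots,e_k)$ gives the following *links* of its type, where 1 ≤ i < k:

$$\text{H:}\quad s_0\to e_1^1,\quad e_i^2\to e_{i+1}^1,\quad e_k^2\to t';$$

$$\text{V:}\quad s'\to e_1^2,\quad e_i^1\to e_{i+1}^2,\quad e_k^1\to t_0.$$

A link given by several rules is included once. The links and register arcs of a rule form its *route*.

The *span* of an H-link is its gain in column, and the span of a V-link is its gain in row. By the choice of positions, every link satisfies

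$$\text{span}\ \ge\ 1+|\text{change in the other coordinate}|. \tag{3}$$

Let R be the length of the longer list of rules, and put

$$\Lambda=D+R+2,\qquad L=(3D+3)\Lambda .$$

Realize each link as a path of Λ × span arcs with new interior nodes. If the rth rule of a list has k registers, lengthen the link entering one of its private registers by D + 1 − k + r arcs. This number is positive because k ≤ D + 1. The route of that rule then has length

$$(3D+2)\Lambda+D+1+r\ <\ L. \tag{4}$$

Add four more paths of L arcs each. Two are *tails*, from a new node s to $s_0$ and from $t_0$ to a new node t. Two are *reserve paths*, from $s_0$ to t′ and from s′ to $t_0$. All arcs of links, tails and reserve paths have bounds [−3M, 3M]. Every arc introduced so far has initial flow zero.

Finally, add *fixed arcs* (t′, s) and (t, s′), whose flows and bounds all equal M. These never appear in the residual graph. They give s and s′ deficit −M, and t and t′ deficit M. Sending M along the tails and reserve paths produces a circulation, so G(M) is feasible. We number s and t first and second among the nodes.

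**PROPOSITION 3.1.** *Let a rule system and an infinite sign sequence be given, such that every step called for finds an enabled rule. Let $\mu_H,\mu_V\in[0,\infty]$ be the total amounts of the H-steps and the V-steps. Apply the two-sided iteration to G(M), taking as root the lowest-numbered terminal of the prescribed sign.*

*(a) If $\mu_H,\mu_V<M$, the run is infinite. Its roots are s and t, each search has a unique shortest path, and the augmentations have the same amounts as the steps.*

*(b) If $\mu_H>M$ or $\mu_V>M$, the run is finite and ends with a circulation.*

*Proof.* Disregard the fixed arcs and all arc directions. We claim that every simple path from $s_0$ to t′ of length less than L is the route of an H-rule.

Such a path uses no tail or reserve path, so it consists of whole links and register arcs. Each traversed link has length at least Λ times the column gained along it. Unless it is an H-link traversed forward, (3) shows that its length exceeds this quantity by at least Λ. The total column gain is 3D + 2, so a single exception would give length at least L. The path therefore alternates between forward H-links and register arcs traversed from $e^1$ to $e^2$.

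Its first register is the first register of some H-rule. Suppose this register is not private. By Assumptions A and B it is then first in all its H-rules and last in none. So the path continues to the second register of one of these rules. That register is private, since otherwise it would be last and the rule would have no private register.

In either case the path agrees with a route up to a private register. Every later register of that rule is private or is last in all its H-rules. Each such register has only one outgoing H-link, so the path follows the route to its end. This proves the claim. By symmetry, the simple paths from s′ to $t_0$ of length less than L are the routes of the V-rules.

We now show by induction that the run follows the steps until a terminal is exhausted. The value of each register is represented by $c_j-x_j$ on its register arc.

As long as no terminal is exhausted, less than 2M has been sent in total. Apart from the register values, every residual capacity of a nonfixed arc therefore exceeds M. A route traverses the arcs of its drained registers forward and those of its filled registers backward. Hence it is a residual path exactly when its rule is enabled.

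Suppose the root is s. Every residual path from s to t contains both tails and has length at least 2L. By the claim and (4), the nearest sink is t′. The unique shortest path to it is the tail followed by the route of the first enabled H-rule. Since $|d_s|=|d_{t'}|$, the augmentation either fires this rule or exhausts both s and t′. The case of root t is symmetric.

In case (a) no terminal is ever exhausted. In case (b) two terminals are eventually exhausted, and the run is finite by Corollary 2.1(a). Since G(M) is feasible, the run can end only at a circulation. QED

We can now answer the question of [1].

**PROPOSITION 3.2.** *There is a feasible instance with two sources and two sinks on which the two-sided iteration augments forever, under either of the following rules:*

*(i) the root alternates between a fixed source s and a fixed sink t, starting with s;*

*(ii) the root is the lowest-numbered node of largest absolute deficit.*

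*All data are integers except one upper bound, which equals √2 − 1. Each search has a unique shortest path, and the four deficits stay bounded away from zero.*

*Proof.* For i = 0, …, 3, take registers $a_i$ at (i, 0) and $b_i$ at (i, 1). Let $a_0,a_1,b_2,b_3$ have type H and the others type V. The rules, in order, are

$$H_1=(a_0,a_1,a_2),\quad H_2=(b_0,b_2,b_3),\quad H_3=(b_1,b_3),\quad H_4=(a_0,a_3),$$

$$V_i=(a_i,b_i),\qquad i=0,\dots,3.$$

The only registers shared by rules of one type are $a_0$, which is always first, and $b_3$, which is always last. Assumptions A and B hold.

Let θ = √2 − 1, so that 1 − 2θ = θ². Start with $a_0=1$, $a_1=\theta$ and all other values zero. Alternating H-steps and V-steps proceed as follows.

| Step | Rule | Amount | Nonzero registers afterwards |
|---|---|---|---|
| 1 | $H_1$ | θ | $a_0=1-\theta,\ a_2=\theta$ |
| 2 | $V_2$ | θ | $a_0=1-\theta,\ b_2=\theta$ |
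| 3 | $H_4$ | 1 − θ | $a_3=1-\theta,\ b_2=\theta$ |
| 4 | $V_3$ | 1 − θ | $b_3=1-\theta,\ b_2=\theta$ |
| 5 | $H_2$ | θ | $b_0=\theta,\ b_3=\theta^2$ |
| 6 | $V_0$ | θ | $a_0=\theta,\ b_3=\theta^2$ |
| 7 | $H_3$ | θ² | $a_0=\theta,\ b_1=\theta^2$ |
| 8 | $V_1$ | θ² | $a_0=\theta,\ a_1=\theta^2$ |

Eight steps multiply the initial state by θ, so the pattern repeats forever. The totals are

$$\mu_H=\mu_V=\frac{1+\theta+\theta^2}{1-\theta}=\frac{2-\theta}{1-\theta}<3.$$

Proposition 3.1(a), with any integer M ≥ 4, gives the result for rule (i). Each of the four absolute deficits stays above M − 3.

Each V-step has the same amount as the preceding H-step. So before an H-step the four absolute deficits are equal, and rule (ii) selects s. Before a V-step the largest ones belong to t and s′, and rule (ii) selects t. The two rules therefore generate the same run. QED

Since M is arbitrary, the fraction of the initial deficit that this infinite run removes can be made as small as desired.

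## 4. Prescribed sequences of signs.

Proposition 2.1(a) says that keeping to one sign long enough ends a run. We show that this is the only way in which a prescribed sign sequence can guarantee finiteness. The proof builds rule systems that execute a program regardless of the order of the steps, provided the blocks are bounded.

A *program* acts on finitely many real *cells* C ≥ 0 and on a real *unit* z > 0, all with given initial values. It has finitely many instructions of three kinds, and no halting instruction.

- ADD C sets C ← C + z. It has one exit.
- TEST C takes its *zero exit* if C = 0. Otherwise it sets C ← C − z and takes its *nonzero exit*.
- LOAD C sets z ← C and then C ← 0. It has one exit.

Every exit leads to a specified instruction. The program is *legal* if during its execution C = 0 or C ≥ z at every TEST C, and 0 < C < z at every LOAD C. Its *weight* W is the sum, over all executed instructions, of the value of z at the start of the instruction.

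**PROPOSITION 4.1.** *From a legal program and an integer K ≥ 1 one can effectively construct a rule system and an integer I with the following property. For every infinite sign sequence whose blocks have length at most K, each step finds an enabled rule, and*

$$W\le\mu_H,\qquad \mu_H+\mu_V\le I+(10K+5)W. \tag{5}$$

*One register initially holds the unit, one holds each cell, and all others hold 0 or 1.*

*Proof.* Put J = 5K. Each cell C is an H-register at (2, 0). Each instruction i has an H-register $e_i$, placed at (0, 1) if i is an ADD and at (0, 0) otherwise.

Each exit, say from instruction i to instruction j, has its own copies of the following registers:

- a V-register u and an H-register v, placed at (2, 1) and (2, 2) if i is an ADD, and at (1, 0) and (1, 2) otherwise;
- a V-register w at (0, 2);
- for 1 ≤ k ≤ J, a V-register $g_k$ at (k + 2, 2) and an H-register $g'_k$ at (0, k + 2).

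The exit has four rules.

| Stage | Type | Rule |
|---|---|---|
| 1 | H | $(e_i,u,C)$ for LOAD C and for the nonzero exit of TEST C; otherwise $(e_i,u)$ |
| 2 | V | $(C,u,v)$ for ADD C; otherwise $(u,v)$ |
| 3 | H | $(w,v,g_1,\dots,g_J)$ |
| 4 | V | $(e_j,w,g'_1,\dots,g'_J)$ |

Each LOAD instruction i also has a *discard* H-rule $(e_i,o_i)$, where $o_i$ is a new V-register at (1, 0). We call all these rules *working* rules. In addition there are *idle* rules: a V-rule $(g_k)$ and an H-rule $(g'_k)$ for every such register. Let I be the number of idle rules.

The H-rules are ordered as follows: the stage 1 rules with three registers, then the other stage 1 rules and the discard rules, then stage 3, then the idle rules. Among the V-rules the idle rules come last.

The only registers shared by rules of one type are the $e_i$ and the cells. The $e_i$ are always first. Cells are last in H-rules and first in V-rules. Every rule drains a register and contains one that is neither a cell nor an $e_i$. So Assumptions A and B hold.

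Initially the cells hold their values, the register of the first instruction holds z, all $g_k$ and $g'_k$ hold 1, and all other registers are zero.

*The working rules execute the program.* Suppose that instruction i is about to be executed, the cells are correct, $e_i=z$, and all other registers of the kinds e, u, v, w are zero. The enabled working rules are then H-rules beginning with $e_i$. The first of them is stage 1 of the correct exit.

For ADD and TEST, legality shows that this rule has amount z. It moves z from $e_i$ to u, and subtracts z from C at a nonzero exit. Stages 2, 3 and 4 are then, in turn, the only enabled working rules. They move z to v, w and $e_j$, and stage 2 performs the addition of an ADD.

For LOAD C, stage 1 has amount C. It empties the cell, puts the new unit in u, and leaves a remainder in $e_i$. The discard rule removes the remainder at the next H-step, because it precedes stage 3 in the list. Stages 2, 3 and 4 carry the new unit to $e_j$ as before.

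Thus the hypothesis is restored for instruction j, and some working rule is enabled at all times. Idle firings do not interfere, since no working rule drains a $g_k$ or a $g'_k$.

*The idle rules never run out.* A step needs an idle rule only when no working rule of its type is enabled. Consecutive steps of this kind have the same type, since the set of enabled working rules is nonempty and does not change during them. So at most K of them occur in a row.

At most four working rules fire between consecutive stage 3 firings, or before the first one. Hence at most 5K = J steps need an idle rule in such a period. At the start of the period at least J registers $g_k$ are positive, and an idle firing empties only one register. Therefore every V-step finds an enabled rule. The same argument, with stage 4 and the $g'_k$, applies to H-steps. It also follows that every instruction in the execution of the program is eventually completed.

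*The amounts.* For an instruction started with unit z, H-steps remove a total of z from $e_i$. This gives $W\le\mu_H$. The instruction causes at most five working firings, each of amount at most z. They add at most 2Jz to the registers $g_k,g'_k$. So the idle firings have total amount at most I + 2JW, and (5) follows. QED

A *two-counter machine* has a finite control and two nonnegative integer counters. A step either increments a counter, or branches on whether a counter is zero and decrements it if it is not. No algorithm decides whether a given machine, started with zero counters, reaches its halting state (Minsky [14, Chap. 14]).

**PROPOSITION 4.2.** *Let σ be an infinite sequence of signs.*

*(a) If σ contains arbitrarily long stretches of equal signs, then every run whose root signs follow σ is finite.*

*(b) From K and a two-counter machine one can effectively construct a feasible instance with two sources and two sinks, all of whose data are integers except one upper bound equal to (√5 − 1)/2, with the following property. For every σ whose blocks have length at most K, the run that takes the lowest-numbered terminal of the prescribed sign as root is finite if and only if the machine halts.*

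*Consequently, for each σ with bounded blocks, this choice of roots admits infinite runs, and finiteness is undecidable on this class of instances.*

*Proof.* Part (a) follows from Proposition 2.1(a).

For (b) we construct a legal program whose weight is infinite if the machine halts, and less than 50 otherwise. Let ρ = (√5 − 1)/2, so that

$$\rho^{k-1}-\rho^k=\rho^{k+1}. \tag{6}$$

The program works in epochs k = 1, 2, …. In epoch k it simulates k steps of the machine with unit $\rho^k$. Identity (6) lets it prepare multiples of the next unit before that unit is available.

The cells are $B,X_1,X_2$ and $T_i,U_i$, where the index i is taken modulo 3. There are three copies of the instructions, one for each residue of k. At the start of epoch k we shall have

$$z=\rho^k,\qquad T_k=k\rho^k,\qquad T_{k+1}=(k+1)\rho^{k-1},\qquad U_{k+1}=\rho^{k-1}, \tag{7}$$

with all other cells zero. We start from z = ρ, $T_2=2$, $U_2=1$ and the other cells zero. One instruction ADD $T_1$ then establishes (7) for k = 1.

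Epoch k consists of five parts. Every subtraction is a TEST.

1. While $T_k\ne0$, subtract z from $T_k$ and from $T_{k+1}$, and add z to $T_{k+2}$ and to B.
2. Subtract z once more from $T_{k+1}$, and add z twice to $T_{k+2}$.
3. Simulate the machine from its initial state, storing a counter value n as nz in $X_1$ or $X_2$. Before each machine step execute TEST B, and leave this part at its zero exit. If the machine reaches its halting state, repeat ADD B forever.
4. Empty $X_1$ and $X_2$ by repeated subtraction.
5. Subtract z from $U_{k+1}$, add z to $U_{k+2}$, and execute LOAD $U_{k+1}$.

Part 1 makes k passes. By (6), after part 2 we have

$$T_k=0,\qquad T_{k+1}=(k+1)\rho^{k+1},\qquad T_{k+2}=(k+2)\rho^k,\qquad B=kz.$$

Unless the machine halts, part 3 simulates k steps and empties B. Part 5 leaves $z=\rho^{k+1}$, $U_{k+1}=0$ and $U_{k+2}=\rho^k$. This is (7) for k + 1.

The program is legal. In epoch k the tested cells $T_k,B,X_1,X_2$ are nonnegative integer multiples of z. The cells $T_{k+1}$ and $U_{k+1}$ remain positive after each subtraction. The loaded value $\rho^{k+1}$ lies strictly between 0 and z.

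If the machine does not halt, the five parts execute at most 4k + 1, 3, 2k + 1, k + 2 and 3 instructions. Hence

$$W\le\rho+\sum_{k\ge1}(7k+10)\rho^k=\rho+7\rho^{-3}+10\rho^{-1}<50.$$

If the machine halts, the program eventually loops with a constant unit, and W = ∞.

Apply Proposition 4.1, and form G(M) with M = I + 50(10K + 5). If the machine does not halt, (5) and Proposition 3.1(a) give an infinite run. If it halts, then $\mu_H=\infty$, and Proposition 3.1(b) gives a finite run. The only noninteger datum is the initial unit ρ. QED

Random signs restore finiteness, but not efficiency.

**COROLLARY 4.1.** *Let the signs be independent fair coin tosses, and let the root be the lowest-numbered terminal of the chosen sign. Then every run is finite with probability one. However, for every K there is an instance with O(K³) nodes and arcs on which the expected number of augmentations is at least $2^K$.*

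*Proof.* The first claim follows from Proposition 4.2(a). For the second, apply Proposition 4.2(b) to a fixed machine that does not halt. Then D, R and the number of links are O(K), and L = O(K²). This gives the size bound.

A finite sign sequence with blocks of length at most K extends to an infinite one. So the run continues at least until K + 1 equal signs first occur in a row. The expected time of that event is $2^{K+1}-1$, so the expected number of augmentations is at least $2^{K+1}-2\ge2^K$. QED

## 5. The worst case of the cyclic order.

Corollary 2.1(b) bounds a run in cyclic order by O(|N|²|A|) augmentations. We show that this order is attained on sparse as well as dense graphs. The first part of the construction adapts Zadeh's idea [11] of filling and emptying a bipartite graph repeatedly. The second part makes almost every augmentation of a sweep act on one arc, in alternating directions.

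**PROPOSITION 5.1.** *For all integers n ≥ 1 and n ≤ m ≤ n², there is a feasible instance with integer data, Θ(n) nodes and Θ(m) arcs, together with a cyclic order in which the run has at least (2n + 2)nm augmentations. This holds however ties are broken in the searches.*

*Proof.* Put M = (n + 2)nm. Call an arc *wide* if its bounds are ±(n + 2)M. All arcs except the fixed arcs below start with zero flow.

*The subnetwork Z.* Take two sets X and Y of n nodes, with m distinct arcs from X to Y having bounds [0, 1]. Join a node u to every node of X, and every node of Y to a node v, by wide arcs. Take two wide paths

$$s'=a_0,a_1,\dots,a_{8n}\qquad\text{and}\qquad t'=b_0,b_1,\dots,b_{8n}.$$

For 0 ≤ i < 2n add an *entry arc* and an *exit arc* of index i, with bounds [0, m]. For even i these are $(a_{4i},u)$ and $(v,b_{4i})$. For odd i they are $(a_{4i},v)$ and $(u,b_{4i})$.

*The remaining arcs.* Put ℓ = 16n. Add nodes α, β and an arc (α, β) with bounds [0, 1]. Add wide paths of length ℓ from s′ to β and from β to t′. Add wide paths of length 2ℓ from a new node $s_0$ to α and from α to a new node $t_0$. For 1 ≤ k ≤ n add nodes $s_k,t_k$ and wide arcs $(s_k,s_0)$, $(t_0,t_k)$. Finally, add fixed arcs $(t_k,s_k)$ for 1 ≤ k ≤ n, and (t′, s′), with flow and both bounds equal to M.

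The instance is feasible: route M from each $s_k$ to $t_k$ through α, and M from s′ to t′ through β. At most (n + 1)M is ever sent in a run, so wide arcs keep residual capacity at least M in both directions.

*Shortest paths in Z.* We claim that the first 2nm shortest path augmentations from s′ to t′ within Z form phases i = 0, …, 2n − 1. Phase i consists of m augmentations of amount 1 and length 8i + 5. They use the entry and exit arcs of index i. They fill the m unit arcs if i is even, and empty them if i is odd.

Suppose this holds up to some point in phase i. A path of the stated form is then available, and all entry and exit arcs of index less than i are saturated. Any residual path from s′ to t′ in Z first leaves the a-path by an entry arc of index i′ ≥ i. It last enters the b-path by an exit arc of index i″ ≥ i. Its length is at least 4i′ + 4i″ + 2.

A shortest path therefore has i′ = i″ = i, and passes between u and v in at most three arcs. A passage through the a-path or the b-path takes at least six arcs. So the path crosses exactly one unit arc, in the stated direction. This proves the claim. All these lengths are less than ℓ.

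*The run.* Use the cyclic order $s_1,t_1,\dots,s_n,t_n,s',t'$, followed by the other nodes.

Suppose $s_k$ is the root and (α, β) is empty. Then t′ is at distance 3ℓ + 2, while every other sink is at distance 4ℓ + 2. The unique shortest path fills (α, β) with one unit and uses no arc of Z. Next $t_k$ is the root. Its nearest source is s′, at distance 3ℓ + 2. The augmentation empties (α, β), again without using an arc of Z.

When s′ or t′ is the root, a path to another terminal that leaves Z has length at least ℓ. So the search performs the next augmentation of the claim.

Each sweep thus has 2n + 2 augmentations, of which only two take place in Z. It lowers each absolute deficit by at most n + 2. By the claim and the choice of M, at least nm such sweeps are completed. QED

The same network shows what integrality provides when terminals may be neglected. With integer data, the number of augmentations in a run is at most half the initial total absolute deficit. Take n = m = 1, let M be any positive integer, and alternate the roots $s_1$ and $t_1$. The argument above gives 2M unit augmentations, while the total absolute deficit is 4M. So the bound is attained on one fixed graph, and the number of augmentations can be exponential in the length of the input.
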